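# Existence of a conditional law in conditional U-statistics regression: the exact smoothness threshold for rank kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional U-statistics regression prescribes a function of $k$ covariate values in $\mathbb R^p$ and assumes that some conditional law produces it. We determine how much smoothness this assumption requires, for every irreducible rank kernel of order $k$. The functionals of dominated conditional laws contain a Hölder–Zygmund ball of order $\alpha$, in the directions that independence leaves free, if and only if $\alpha>pk(k-1)/2$. With bounded densities, the condition becomes $\alpha>p(k^2-1)/2$. We also find the threshold for every intermediate integrability. At or below it, one basis function can make the model empty for all nonzero values of its coefficient. The proofs rest on matching non-asymptotic bounds for finite designs. Probabilistic index models and random utility models serve as examples.

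## 1. Introduction

Let $X$ be a real response and $Z$ a covariate in $\mathcal Z=[0,1]^p$, and write $P=(P_z)_{z\in\mathcal Z}$ for the conditional law of $X$ given $Z$. A bounded kernel $g:\mathbb R^k\to\mathbb R$, with $k\ge2$, defines the regular conditional functional
$$\theta_P(z_1,\dots,z_k):=\int g(x_1,\dots,x_k)\,dP_{z_1}(x_1)\cdots dP_{z_k}(x_k).$$
Stute [13] estimated it by smoothing. Derumigny [6] estimates it within the model
$$\Lambda\big(\theta_P(z_1,\dots,z_k)\big)=\boldsymbol\psi(z_1,\dots,z_k)^T\beta ,\tag{1}$$
where the user chooses the link $\Lambda$ and the dictionary $\boldsymbol\psi=(\psi_1,\dots,\psi_d)^T$. Here, a link is an increasing $C^1$ bijection from an open interval onto $\mathbb R$.

In ordinary regression, any measurable function is a conditional mean. In (1), however, a function of $kp$ variables must be produced by a single family of laws indexed by $p$ variables. So the following question comes before estimation: *how smooth must the dictionary be for Model (1) to contain a probability law?*

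We answer it for rank kernels, which include the main example $g=\mathbb 1\{x_1\le x_2\}$ of [6]. The answer depends on the integrability of the conditional density. For densities in $L^q$, $1\le q\le\infty$, set
$$\gamma=\gamma(k,q):=\frac{k(k-1)}2+(k-1)\Big(1-\frac1{\min(q,2)}\Big).\tag{2}$$
The critical smoothness is $p\gamma$, and it is the same for all irreducible rank kernels of order $k$. Above it, every small admissible perturbation of a suitable functional is again a functional. At or below it, this fails around every functional.

The case $g=\mathbb 1\{x_1\le x_2\}$ is the probabilistic index model of Thas, De Neve, Clement and Ottoy [15], whose standard examples come from linear and proportional hazards models. Constraints on comparison probabilities of finitely many independent variables go back to Steinhaus and Trybuła [12]; see also Suck [14]. Abels and Vinberg [1] expressed them through a semigroup in a two-step nilpotent group, and we use that viewpoint in step $k$. Babson et al. [4] and Turvey [16] study the algebraic structure of the set of ranking laws of independent variables.

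The closest quantitative results concern $k=2$ and a finite design. Angel and Davis [3] realize every tournament on $N$ vertices by dice with a margin of order $N^{-2}$, and Alon [2] shows that the best margin without independence has order $N^{-1/2}$. We know of no earlier smoothness threshold for any $k$, and of no such finite-design rates for $k\ge3$.

Section 2 treats finite designs, Section 3 treats Model (1), and Section 4 gives examples. The proofs are in the Appendix.

## 2. Theoretical properties of $\theta$ on a finite design

### 2.1. Admissible directions

**Assumption 1.** The value $g(x_1,\dots,x_k)$ depends only on the signs of the differences $x_i-x_j$.

Let $g_\pi$ be the value of $g$ on $\{x_{\pi(1)}<\dots<x_{\pi(k)}\}$. For independent $X_j\sim P_{z_j}$, define the ranking probabilities $S_m(z_1,\dots,z_m):=\mathbb P(X_1<\dots<X_m)$. If the laws have no atoms, then $\theta_P=GS_k$, where
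$$(Gu)(z_1,\dots,z_k):=\sum_\pi g_\pi\,u(z_{\pi(1)},\dots,z_{\pi(k)}).$$

Independence forces identities between the $S_m$, the simplest being $S_2(z_1,z_2)+S_2(z_2,z_1)=1$. To describe what remains free, let $D_1$ be the identity and
$$(D_mu)(z_1,\dots,z_m):=D_{m-1}[u(z_1,\cdot)](z_2,\dots,z_m)-D_{m-1}[u(z_m,\cdot)](z_1,\dots,z_{m-1}).$$
Functions in the range of $D_k$ are called *Lie functions*. By Chen's theorem (Appendix B), if two atomless conditional laws share $S_1,\dots,S_{k-1}$, then their functions $S_k$ differ by a Lie function. The space of *admissible directions* is therefore
$$\mathcal H_g:=\text{range of }GD_k .$$
For $g=\mathbb 1\{x_1\le x_2\}$, it consists of all antisymmetric functions.

**Assumption 2 (irreducibility).** $GD_k$ is a nonzero linear combination of permutations of the variables.

This holds for $\mathbb 1\{x_1<\dots<x_k\}$ and for $\mathbb 1\{x_k>\max_{j<k}x_j\}$. It fails for $\mathbb 1\{x_1<x_2\}\mathbb 1\{x_3<x_4\}$, whose functional is determined by $S_2$.

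### 2.2. Non-asymptotic bounds

In this subsection, the covariate takes its values in $[N]=\{1,\dots,N\}$.

**Proposition 1.** *There are $c,M_0>0$, depending only on $(k,q)$, and for every $N$ there are arrays $S^0_1,\dots,S^0_k$, with the following property. For every Lie function $A$ on $[N]^k$ with $\max|A|\le cN^{-\gamma}$, there are $N$ probability densities on $[0,1]$, with $L^q$ norms at most $M_0$, such that*
$$S_m=S_m^0\quad(m<k),\qquad S_k=S_k^0+A .$$

This is proved in Appendix C.1.

Let $\Theta_N(q,M)$ be the set of functionals of $N$ laws whose densities, with respect to some common probability measure, have $L^q$ norms at most $M$. For $q=1$ and $M\ge1$, this is no restriction on the laws. Let $\varepsilon_N(q,M)$ be the supremum of those $\varepsilon$ for which $\Theta_N(q,M)$ contains a translate of $\{h\in\mathcal H_g:\max|h|\le\varepsilon\}$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C,N_0>0$, depending only on $(g,q)$, such that for all $N\ge N_0$ and $M\ge M_0$,*
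$$c\,N^{-\gamma}\le\varepsilon_N(q,M)\le C\,M^kN^{-\gamma}.$$

The proof, in Appendix C.3, explains the two terms of (2). Cut the response axis into about $N,N^2,\dots,N^{k-1}$ nested cells. A small fraction of $N^k$ parameters then describes $\theta$, apart from an event of probability about $N^{-1-2-\dots-(k-1)}$. Integrability allows the remainder to be compressed further, which gives the second term.

## 3. Theoretical properties of the regression model

For $\alpha>0$, let $\mathcal C^\alpha$ be the Hölder–Zygmund space, with norm
$$\|u\|_{\mathcal C^\alpha}:=\sup|u|+\sup_{y\ne0}|y|^{-\alpha}\sup|\Delta_y^{\lfloor\alpha\rfloor+1}u|,$$
where $\Delta_y^m$ is the $m$-th difference with step $y$. It is the usual Hölder space when $\alpha$ is not an integer.

Write $P\in\mathcal P_q$ if $dP_z=f(z,\cdot)\,d\mu$ for some probability measure $\mu$ and some $f\in L^q(\mathrm{Leb}\otimes\mu)$. For $q=1$, this is the domination required in [6, Assumption 5].

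### 3.1. Existence above the threshold

**Theorem 3.** *Let Assumption 1 hold and let $\alpha>p\gamma$. There are a continuous function $\theta_0$ and $\varepsilon>0$ such that, for every $h\in\mathcal H_g$ with $\|h\|_{\mathcal C^\alpha}\le\varepsilon$, some $P\in\mathcal P_q$ satisfies*
$$\theta_P=\theta_0+h\quad\text{everywhere on }\mathcal Z^k.$$
*The laws $P_z$ have densities on $[0,1]$ with $L^q$ norms at most $M_0$. Their ranking probabilities of orders less than $k$ do not depend on $h$.*

The proof is in Appendix D.1. In particular, for any dictionary in $\mathcal H_g\cap\mathcal C^\alpha$, the model $\theta_P=\theta_0+\boldsymbol\psi^T\beta$ contains a law for every $\beta$ near $0$.

### 3.2. Emptiness at and below the threshold

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $0<\alpha\le p\gamma$. There is a random function $\Psi\in\mathcal H_g$, whose $\mathcal C^\alpha$ norm is bounded by a constant, with the following property. Fix any link $\Lambda$ and any bounded measurable dictionary $\boldsymbol\psi$. Almost surely, there are no $\beta\in\mathbb R^d$, $b\neq0$ and $P\in\mathcal P_q$ such that*
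$$\Lambda(\theta_P)=\boldsymbol\psi^T\beta+b\,\Psi\quad\text{almost everywhere on }\mathcal Z^k.\tag{3}$$
*If $\alpha<pk(k-1)/2$, the conclusion extends to all conditional laws, dominated or not.*

This is proved in Appendix D.2. Applying it with the identity link and $\psi_1=\theta_0$ gives the converse of Theorem 3.

**Corollary 5.** *Under Assumptions 1 and 2, the set $\{\theta_P:P\in\mathcal P_q\}$ contains a translate of a ball of $\mathcal H_g\cap\mathcal C^\alpha$ if and only if $\alpha>p\,\gamma(k,q)$.*

The first thresholds are as follows.

| Order $k$ | Dominated laws | Square-integrable or bounded densities |
|---|---|---|
| 2 | $p$ | $3p/2$ |
| 3 | $3p$ | $4p$ |
| 4 | $6p$ | $15p/2$ |

For undominated laws, the single value $\alpha=pk(k-1)/2$ is not decided here.

## 4. Applications and examples

We begin with $g=\mathbb 1\{x_1\le x_2\}$. For this kernel, any regular law can serve as the centre.

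**Proposition 6.** *Let $\alpha>p$, and let $P$ be atomless, with a Lebesgue density $f(z,x)$ for $x$ near some $x_0$. Assume that $x\mapsto f(\cdot,x)$ is continuous into $\mathcal C^\alpha(\mathcal Z)$ and that $\inf_zf(z,x_0)>0$. Then $\theta_P+h$ is the functional of a conditional law for every antisymmetric $h$ that is small enough in $\mathcal C^\alpha$.*

The proof is in Appendix D.3. Consider the example of [6], where $p=1$ and $P_z=\mathcal N(z,1)$, so that $\Phi^{-1}(\theta_P)=(z_2-z_1)/\sqrt2$. Enlarge this probit model by any antisymmetric functions of smoothness greater than $1$. Then all parameters near the Gaussian one correspond to actual laws. The same holds around $\beta=0$ for probit and logit models in dimension $p$, with any antisymmetric dictionary of smoothness greater than $p$.

On the other hand, as soon as $p\ge2$, Theorem 4 gives a continuously differentiable antisymmetric function that no law allows to enter the model with a nonzero coefficient.

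Next, take $g=\mathbb 1\{x_k>\max_{j<k}x_j\}$. Then $\theta_P$ is the probability that the last item is chosen from a menu of size $k$, when utilities are independent. The space $\mathcal H_g$ consists of all $h$ that are symmetric in the first $k-1$ variables and sum to zero over the $k$ possible winners.

To see this, note that the full symmetrization of a Lie function of at least two variables vanishes. Hence the elements of $\mathcal H_g$ have both properties, and $GD_ku$ is the sum, over permutations of $z_1,\dots,z_{k-1}$, of $u(\dots,z_{k-1},z_k)-u(\dots,z_k,z_{k-1})$. For $h$ with both properties, this gives $GD_kh=k(k-2)!\,h$.

Corollary 5 thus covers every perturbation that respects the two obvious constraints on choice probabilities.

Theorem 3 does not assert that $\theta_0$ is as smooth as its perturbations. Beyond $k=2$, this can be impossible.

**Proposition 7.** *For the choice kernel of order $3$ and any $\alpha>0$, no $\theta_0\in\mathcal C^\alpha$ has the property in Theorem 3.*

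This is also proved in Appendix D.3.

## References

[1] H. Abels, E. B. Vinberg. On free two-step nilpotent Lie semigroups and inequalities between random variables. *J. Lie Theory* 29, 2019.

[2] N. Alon. Voting paradoxes and digraphs realizations. *Adv. Appl. Math.* 29, 2002.

[3] L. Angel, M. Davis. A direct construction of non-transitive dice sets. arXiv:1610.08595.

[4] E. Babson, M. Duchin, A. Iseli, P. Poggi-Corradini, D. Thurston, J. Tucker-Foltz. Models of random spanning trees. Preprint, 2024.

[5] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 1957.

[6] A. Derumigny. Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914.

[7] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41, 1977.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

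[9] C. Reutenauer. *Free Lie Algebras*. Oxford, 1993.

[10] G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.* 40, 1981.

[11] L. L. Schumaker. *Spline Functions: Basic Theory*. Wiley, 1981.

[12] H. Steinhaus, S. Trybuła. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* 7, 1959.

[13] W. Stute. Conditional U-statistics. *Ann. Probab.* 19, 1991.

[14] R. Suck. Independent random utility representations. *Math. Social Sci.* 43, 2002.

[15] O. Thas, J. De Neve, L. Clement, J.-P. Ottoy. Probabilistic index models. *J. R. Stat. Soc. B* 74, 2012.

[16] L. Turvey. Permutations from ranking independent random variables. arXiv:2610.11895.

[17] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A. Notations

The constants $c,C$, and those in $O(\cdot)$, never depend on $N$. For an array $v$, we write $\|v\|_q$ for the $q$-th root of the *average* of the $|v_{\mathbf i}|^q$. Distances between arrays are measured with $\|\cdot\|_1$.

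Let $\mathbb T=\bigoplus_{m=0}^k(\mathbb R^N)^{\otimes m}$ be the tensor algebra truncated above degree $k$, and let $x^{(m)}$ be the component of $x$ of degree $m$. The norm $|x|:=\sum_m\max|x^{(m)}|$ is submultiplicative.

For $I\subset[N]$, let $|x|_I$ be the norm of the restriction of $x$ to indices in $I$. Restriction is an algebra homomorphism, and $|x|\le(k+1)\max_{\#I\le k}|x|_I$.

We write $\mathcal L_m$ for the range of $D_m$ in $(\mathbb R^N)^{\otimes m}$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^N$. We also write $\mathrm{ad}_xy=[x,y]=xy-yx$, $\mathrm{Ad}_xy=xyx^{-1}$ and $\delta_\lambda x=\sum_m\lambda^mx^{(m)}$.

## Appendix B. Classical results

**(B1) Signatures** [5, 9]. The *signature* of $N$ finite atomless measures on $\mathbb R$ is the element $S\in\mathbb T$ with $S^{(0)}=1$ and
$$S^{(m)}(i_1,\dots,i_m)=(\mu_{i_1}\otimes\dots\otimes\mu_{i_m})\{x_1<\dots<x_m\}.$$
Its logarithm lies in $\bigoplus_m\mathcal L_m$, the Lie algebra generated by $\mathbb R^N$. Placing one family to the right of another multiplies the signatures. Scaling all masses by $\lambda$ applies $\delta_\lambda$. Proportional measures with mass vector $v$ have signature $\exp(v)$. Finally, $D_m=m\,\mathrm{Id}$ on $\mathcal L_m$, and $D_{m+1}(u\otimes a)=[u,D_ma]$ for $u\in\mathbb R^N$.

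**(B2) Warren's theorem** [17]. A family of $m$ real polynomials of degree at most $k$ in $\nu\le m$ variables has at most $(4ekm/\nu)^\nu$ sign vectors in $\{\pm1\}^m$. The bound remains true if zero is counted as negative, as one sees by subtracting a small constant.

**(B3) Kashin-type sign vectors** [7, 10]. There are $\zeta_1,\dots,\zeta_m\in\{\pm1\}^N$, with $N\le m\le CN$, such that $\sum_l|\langle\zeta_l,y\rangle|\ge cN|y|_2$ for all $y$, where $|y|_2$ is the Euclidean norm.

Indeed, a uniform sign vector satisfies $|\langle\zeta,y\rangle|\ge|y|_2/2$ with probability at least $3/16$, by the Paley–Zygmund inequality. These events form a class of VC dimension $O(N)$. So in some sample of size $CN$, all of them have frequency at least $1/8$.

**(B4) Maurey's sampling argument** [8]. Let $1\le q\le2$ and $R=\int T(x)\,dx$, where the arrays $T(x)$ have rank one and $\int\|T(x)\|_q\,dx=a$. Then some sum of $m$ rank-one arrays is within distance $2am^{1/q-1}$ of $R$.

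Indeed, draw $m$ independent copies $T_i$ of $aT/\|T\|_q$ under the density $\|T\|_q/a$. Symmetrization gives $\mathbb E\|\sum_i(T_i-R)\|_q^q\le2^qma^q$.

**(B5) Splines** [11, Chapters 4, 6 and 12]. Let $(\varphi_{n,i})_{i\le N_n}$ be the tensor B-splines of a fixed order greater than $\alpha$ on the grid of mesh $2^{-n}$ in $\mathcal Z$. They form a nonnegative partition of unity, and $N_n\le C2^{np}$. We take the order to be at least $2$, so that they are continuous.

Nestedness, Jackson's inequality and the sup-norm stability of this basis give every $u\in\mathcal C^\alpha(\mathcal Z^k)$ a uniformly convergent expansion
$$u=\sum_{n\ge0}\sum_{\mathbf i}a_n(\mathbf i)\prod_{j=1}^k\varphi_{n,i_j}(z_j),\qquad\max|a_n|\le C2^{-n\alpha}\|u\|_{\mathcal C^\alpha}.$$

## Appendix C. Finite design proofs

### C.1. Proof of Proposition 1

Set
$$w:=N^{-(1-1/\min(q,2))},\qquad\epsilon_1:=1,\qquad\epsilon_{r+1}:=wN^{-r}\epsilon_r .$$
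Then $N^{-1}\le w^2\le1$ and $\epsilon_k=N^{-\gamma}$.

A *path* is a step function $f:[0,T]\to[0,\infty)^N$, viewed as a family of $N$ densities. We call it *$C$-admissible* if $T\le C$ and

- $\max_i\int f_i^q\le C$, when $q<2$;
- $f_i\le2$ for all $i$, when $q\ge2$.

The dilation $\delta_\lambda$ is carried out by multiplying time by $\lambda$ and keeping the values of $f$.

As in Chow's theorem in control theory, we gain one degree at a time by taking commutators. The difficulty is to cancel all other terms exactly without losing a power of $N$. We collect these cancellations in one fixed-point equation, which is solved at the end.

**Lemma 8.** *For $r=1,\dots,k$, there are $c_r,C_r>0$ such that the following holds for all $N$, with $\mathcal B_r:=\{A\in\mathcal L_r:|A|\le c_r\epsilon_r\}$. There exist $s_r\in\mathbb T$, a nonempty finite-dimensional compact convex set $K$, and continuous maps $F:\mathcal B_r\times K\to K$ and $\Gamma:\mathcal B_r\times K\to\mathbb T$ such that:*

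*(a) $s_r$ and all $\Gamma(A,\xi)$ are signatures of $C_r$-admissible paths, and $s_r^{(1)}=\tau_r\mathbf 1$ with $2\le\tau_r\le C_r$.*

*(b) If $F(A,\xi)=\xi$, then $R(A,\xi):=\log(\Gamma(A,\xi)s_r^{-1})-A$ has only components of degree greater than $r$, and*
$$|R^{(r+1)}|\le C_rw\epsilon_r,\qquad|R|\le C_r\epsilon_r .$$

*Proof.* For $r=1$, let $K$ be a point, $c_1=1/2$, $s_1=\exp(2\cdot\mathbf 1)$ and
$$\Gamma(A)=\exp(\mathbf 1+3A/2)\exp(\mathbf 1-A/2).$$
The Baker–Campbell–Hausdorff formula gives $R^{(1)}=0$ and
$$2R^{(2)}=[\mathbf 1+3A/2,\ \mathbf 1-A/2]-2[A,\mathbf 1]=0.$$
Clearly $|R|\le C$. Now assume the lemma for some $r<k$.

**Step 1: a frame.** We choose vectors $u_1,\dots,u_{L_0}\in\mathbb R^N$, with $N\le L_0\le CN$.

- If $q<2$, they are the coordinate vectors multiplied by $w$, and we put $\rho=w$.
- If $q\ge2$, they are $\zeta_1/N,-\zeta_1/N,\zeta_2/N,-\zeta_2/N,\dots$, with $\zeta_l$ from (B3), and we put $\rho=1/N$.

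Every $v\in[-1,1]^N$ can be written as $\sum_la_lu_l$ with $|a_l|\le C/w$. This is obvious in the first case. In the second, it follows from (B3) by comparing support functions, since $\sum_i|y_i|\le\sqrt N|y|_2$. The coefficients can be taken continuous in $v$: choose them at the vertices of the cube and interpolate multilinearly.

Repeat the list $k+1$ times, to obtain $u_1,\dots,u_L$ with $L=(k+1)L_0$. In both cases, $\sum_lu_l$ is a nonnegative multiple of $\mathbf 1$, $|u_l|\le\rho$, and $w^2\le\rho\le w$. For $\#I\le k$ and $\omega_l:=N^{-1}+|u_l|_I$, we have
$$\sum_l|u_l|_I\le Cw^2/\rho,\qquad\sum_l\omega_l\le C,\qquad\sum_l\omega_l^2\le Cw^2.\tag{4}$$

**Step 2: prescribing moments.** Let $\eta\le1/(3C_r)$ be a positive constant, to be fixed in Step 4. Put
$$\lambda=\eta/N,\qquad\kappa=2+3\eta\tau_r\in[2,3],\qquad t_l=\kappa(l-1)/N.$$
For $\delta>0$, let $K_0$ be the set of $y=(y_0,\dots,y_k)\in\mathcal L_{r+1}^{k+1}$ with $\max_j|y_j|\le2\delta$.

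Applying Step 1 along the first index gives $y_j=\sum_{l\le L_0}u_l\otimes a_{l,j}$, with $|a_{l,j}|\le C\delta/w$. For each $l\le L_0$, solve
$$\sum_{i=0}^kt_{l+iL_0}^{\,j}\,a'_{l+iL_0}=a_{l,j},\qquad j=0,\dots,k.$$
The nodes of this Vandermonde system are bounded and at least $2$ apart, so $|a'_l|\le C\delta/w$ for all $l\le L$. Now $y_j=\sum_{l\le L}t_l^j\,u_l\otimes a'_l$. Apply $D_{r+1}$ to this identity and set $A_l:=D_ra'_l/((r+1)\lambda^r)\in\mathcal L_r$. By (B1),
$$\sum_{l\le L}t_l^j\,[u_l,\lambda^rA_l]=y_j,\qquad j=0,\dots,k.\tag{5}$$

The $A_l$ are continuous in $y$, and $|A_l|\le C'\delta/(w\lambda^r)$, where $C'$ does not depend on $\eta$. We choose
$$\delta:=c_{r+1}\epsilon_{r+1},\qquad c_{r+1}:=c_r\eta^r/(2C').$$
Then $-A_l$ and $2A_l$ belong to $\mathcal B_r$.

**Step 3: the path.** The new parameter set is $K_0\times K^{2L}$, with elements $(y,(\xi_l,\xi'_l)_{l\le L})$. Put $v=\mathbf 1/N$ and define
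$$\Gamma_l:=\delta_\lambda\Gamma(-A_l,\xi_l)\cdot\exp(v+u_l)\cdot\delta_\lambda\Gamma(2A_l,\xi_l')\cdot\exp(v)\cdot\delta_\lambda\Gamma(-A_l,\xi_l).$$
The new map $\Gamma$ is $\Gamma^+:=\Gamma_1\cdots\Gamma_L$. With $s=\delta_\lambda s_r$, define also
$$x_l:=s\exp(v+u_l),\qquad x_0:=s\exp(v),\qquad b_l:=x_lx_0s,\qquad s_{r+1}:=b_1\cdots b_L.$$

We realize $\exp(v+u_l)$ by the constant $\mathbf 1+Nu_l$ on an interval of length $1/N$, and $\exp(v)$ by the constant $\mathbf 1$. There are $O(N)$ factors, each of duration $O(1/N)$. When $q\ge2$, all values lie in $[0,2]$. When $q<2$, we have
$$\int f_i^q\le C(1+N^{q-1}w^q)=2C.$$
Since $b_l^{(1)}=\kappa\mathbf 1/N+u_l$, property (a) follows.

**Step 4: the fixed-point equation.** Define
$$E_l:=\lambda^{r+1}\big(2R^{(r+1)}(-A_l,\xi_l)+R^{(r+1)}(2A_l,\xi_l')\big),\qquad J_j:=\sum_lt_l^jE_l.$$
For $A\in\mathcal B_{r+1}$, the new map $F$ acts as follows:

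- it sends $\xi_l$ to $F(-A_l,\xi_l)$ and $\xi'_l$ to $F(2A_l,\xi'_l)$;
- it sends $y$ to the radial retraction onto $K_0$ of $(A,0,\dots,0)-(J_0,\dots,J_k)$.

This map is continuous. Consider one of its fixed points. The induction hypothesis (b) applies to every $\xi_l$ and $\xi'_l$, so
$$|J_j|\le C''N\lambda^{r+1}w\epsilon_r=C''\eta^{r+1}\epsilon_{r+1},$$
where $C''$ does not depend on $\eta$. Fix $\eta\le c_r/(2C'C'')$. Then $|J_j|\le\delta$, so the retraction is inactive, and
$$y_0+J_0=A,\qquad y_j+J_j=0\quad(1\le j\le k).\tag{6}$$
It remains to check (b) at this fixed point. Fix $I$ with $\#I\le k$, and put $\Delta=N^{-r}\epsilon_r$.

**Step 5: one block.** Write
$$\delta_\lambda\Gamma(-A_l,\xi_l)=\exp(B)s,\qquad\delta_\lambda\Gamma(2A_l,\xi'_l)=\exp(B')s.$$
Then $\Gamma_l=\exp(Y_l)\,b_l$, where
$$\exp(Y_l)=\exp(B)\exp(\mathrm{Ad}_{x_l}B')\exp(\mathrm{Ad}_{x_lx_0}B).$$
With $a=\lambda^rA_l$, the three exponents begin in degree $r$ with $-a$, $2a$ and $-a$. These terms commute and sum to zero. Hence $Y_l$ begins in degree $r+1$, and
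$$Y_l^{(r+1)}=2[x_l^{(1)},a]-[x_l^{(1)}+x_0^{(1)},a]+E_l=[u_l,\lambda^rA_l]+E_l.\tag{7}$$

Each $Y_l^{(m)}$ is a fixed noncommutative polynomial, of total tensor degree $m$, in the components of $B,B',x_l,x_0$. Every monomial contains a component of $B$ or $B'$, because $Y_l=0$ when both vanish. In the norm $|\cdot|_I$, the components of degree $j$ are $O(\omega_l^j)$ for $x_l,x_0$, and $O(\Delta\omega_l^{j-r})$ for $B,B'$. Since $\Delta\le\omega_l^r$, we obtain $|Y_l^{(m)}|_I\le C\Delta\omega_l^{m-r}$.

Also $|E_l|\le C\Delta w/N$. Together with (4), (7) and $\rho\le w$, this gives
$$\sum_l|Y_l-Y_l^{(r+1)}|_I\le Cw^2\Delta,\qquad\sum_l|Y_l^{(r+1)}|_I\le Cw^2\Delta/\rho\le C\Delta.\tag{8}$$

**Step 6: the product.** Put $b_{<l}=b_1\cdots b_{l-1}$. Then
$$\Gamma^+s_{r+1}^{-1}=\prod_l\exp(\mathrm{Ad}_{b_{<l}}Y_l).$$
We claim that $|b_{<l}-\exp(t_l\mathbf 1)|_I\le C\rho$. Since $|b_l|_I\le1+C\omega_l$, all partial products are bounded, by (4). We may therefore telescope.

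- If $q<2$, use $|b_l-\exp(\kappa\mathbf 1/N)|_I\le C(|u_l|_I+N^{-2})$. These errors sum to $O(w)$.
- If $q\ge2$, use $|b_{2j-1}b_{2j}-\exp(2\kappa\mathbf 1/N)|\le CN^{-2}$. A possible unpaired last factor costs $O(1/N)$.

This proves the claim. The same bound holds for the inverses, since inversion is a polynomial map on signatures.

By (8), the logarithm of the product differs from the sum of the exponents by $O(\Delta^2)$, and $\Delta\le1/N\le w^2$. Using the claim, (8), and then (5)–(7), we get
$$\begin{aligned}\log(\Gamma^+s_{r+1}^{-1})&=\sum_l\exp(t_l\,\mathrm{ad}_{\mathbf 1})Y_l^{(r+1)}+O(w^2\Delta)\\&=\sum_{j=0}^k\frac{\mathrm{ad}_{\mathbf 1}^{\,j}(y_j+J_j)}{j!}+O(w^2\Delta)=A+O(w\epsilon_{r+1}).\end{aligned}$$
All the error terms have degree at least $r+2$, and the bounds are uniform in $I$. This proves (b). $\square$

To prove Proposition 1, take $r=k$ and $A\in\mathcal B_k$. Brouwer's theorem gives $\xi$ with $F(A,\xi)=\xi$. There are no degrees above $k$, so $\Gamma(A,\xi)=\exp(A)s_k=s_k+A$.

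Let $f$ be the corresponding path, defined on $[0,T]$. The functions $x\mapsto Tf_i(Tx)/\tau_k$ are probability densities on $[0,1]$ with bounded $L^q$ norms. Their signature is $\delta_{1/\tau_k}s_k+\tau_k^{-k}A$, and $2\le\tau_k\le C_k$. $\square$

### C.2. Approximation by a polynomial family

In this subsection, $1\le q\le2$. Given laws $\mu_{j,i}$, for $j\le k$ and $i\le N$, consider the array
$$\vartheta(\mathbf i):=\int g\,d\mu_{1,i_1}\cdots d\mu_{k,i_k}.$$
Fix $\eta_0\in(0,1)$ such that $(4ek/\eta_0)^{\eta_0}\le2^{1/5}$.

**Lemma 9.** *Let Assumption 1 hold. For all large $N$, there is a set $W_N\subset\mathbb R^{N^k}$, which is the range of a polynomial map of degree at most $k$ in at most $\eta_0N^k$ variables, with the following properties.*

*(i) Suppose that the $\mu_{j,i}$ have densities $f_j=(f_{j,i})_{i\le N}$ with respect to $\mu$, that $\max_j\|f_j(x)\|_q\le H(x)$, and that $\int H\,d\mu=M<\infty$. Then $\operatorname{dist}(\vartheta,W_N)\le CM^kN^{-\gamma}$.*

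*(ii) Fix $P\in\mathcal P_q$. Let $\mu_{j,i}$ be the average of $P_z$ over a cube $Q_{j,i}$, the cubes being disjoint and of volume at least $c/N$. Then $\operatorname{dist}(\vartheta,W_N)=o(N^{-\gamma})$ as $N\to\infty$.*

*Proof.* **Step 1: reduction.** The kernel $g$ is a linear combination of indicators of weak orders. Since $\mathbb 1\{x=y\}=\mathbb 1\{x\le y\}-\mathbb 1\{x<y\}$, it is also a combination of at most $k!\,2^{k-1}$ indicators of chains of strict or non-strict inequalities. We treat each chain with its own variables and add up the polynomial maps. After relabelling, the chain is in the order $x_1,\dots,x_k$.

Replace $\mu$ by the probability measure $H\mu/M$, and pull the new densities back to $(0,1)$ by its quantile function. Each atom becomes an interval. Cut that interval into $k$ equal pieces, and put the mass of the $j$-th variable uniformly on piece $\pi(j)$. Here the permutation $\pi$ is chosen so that $\pi(j)<\pi(j+1)$ exactly when the $j$-th inequality is non-strict.

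These operations do not change $\vartheta$. We may therefore assume that
$$\vartheta=\int_{0<x_1<\dots<x_k<1}f_1(x_1)\otimes\dots\otimes f_k(x_k)\,dx,\qquad\|f_j(x)\|_q\le kM.$$

**Step 2: expansion.** Let $\eta>0$ be small. For $1\le m\le k-1$, divide $(0,1)$ into $L_m:=\lfloor\eta N\rfloor N^{m-1}$ equal cells of level $m$. These partitions are nested. The only cell of level $0$ is $(0,1)$.

For a cell $V$ and an integer interval $J\subset[k]$, let $S_V^J$ be the integral of $\bigotimes_{j\in J}f_j(x_j)$ over the increasing tuples in $V^J$. Splitting the domain of integration gives
$$S_V^J=\sum S_{V_1}^{J_1}\otimes\dots\otimes S_{V_t}^{J_t}.\tag{9}$$
The sum runs over all divisions of $J$ into consecutive nonempty intervals $J_1,\dots,J_t$, and all cells $V_1<\dots<V_t$ of the next level inside $V$.

Start from $\vartheta=S_{(0,1)}^{[k]}$, and treat each factor $S_V^J$ of level $m$ as follows.

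- If $m\ge1$ and $m+\#J\le k$, keep it and regard its entries as variables.
- Otherwise, expand it by (9) if $m<k-1$, and replace it by zero if $m=k-1$.

The result is a polynomial of degree at most $k$ that does not depend on the laws. Its number of variables is at most
$$\sum_{m=1}^{k-1}k^2L_mN^{k-m}\le k^3\eta N^k.$$
Add to it an arbitrary sum of $2L_{k-1}$ rank-one arrays, which requires at most $2k\eta N^k$ further variables. For $\eta$ small enough, depending only on $k$, this defines $W_N$.

**Step 3: the remainder.** The discarded terms sum to $R=\int_E\bigotimes_jf_j(x_j)\,dx$ for some set $E$. For each $x\in E$, there are nested cells of levels $1,\dots,k-1$ such that the cell of level $m$ contains at least $k-m+1$ coordinates of $x$.

After a permutation of the coordinates, $x_2$ thus shares a cell of level $k-1$ with $x_1$, then $x_3$ shares a cell of level $k-2$ with $x_1$, and so on. Consequently, every section of $E$ obtained by fixing one coordinate has measure at most
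$$\frac{k!}{L_1\cdots L_{k-1}}\le CN^{-k(k-1)/2}.\tag{10}$$
The norm $\|\cdot\|_q$ is multiplicative on tensor products. Applying (B4) to $R$, with $L_{k-1}$ terms, proves (i).

**Step 4: proof of (ii).** The vector of densities of the $\mu_{j,i}$ is $\Pi_{j,N}f(\cdot,x)$, where $\Pi_{j,N}$ averages over the cubes. By Jensen's inequality, these operators are bounded from $L^q(\mathcal Z)$ to $(\mathbb R^N,\|\cdot\|_q)$, uniformly in $N$.

We can therefore take $H(x)=C\|f(\cdot,x)\|_{L^q}$, and Step 1 no longer depends on $N$. After that step, $f_j=\Pi_{j,N}\phi_j$ for fixed bounded measurable maps $\phi_j:(0,1)\to L^q(\mathcal Z)$.

Given $\varepsilon>0$, choose finitely-valued maps $\phi'_j$ with the same bound and with $\int\|\phi_j-\phi_j'\|_{L^q}\le\varepsilon$. Put $f'_j=\Pi_{j,N}\phi'_j$.

The array $\int_E\bigotimes_jf'_j$ is a sum of rank-one arrays whose number is bounded independently of $N$, hence at most $L_{k-1}$ for large $N$. Its difference from $R$ telescopes into $k$ integrals of rank-one arrays, each with one factor $f_j-f'_j$. By (10), the integrals of their norms total at most $C\varepsilon N^{-k(k-1)/2}$. Applying (B4) with the other $L_{k-1}$ terms gives
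$$\limsup_N N^\gamma\operatorname{dist}(\vartheta,W_N)\le C\varepsilon .$$
Here $C$ does not depend on $\varepsilon$, which is arbitrary. $\square$

**Lemma 10.** *For every $\vartheta_0\in\mathbb R^{N^k}$, there is a set $\Sigma(\vartheta_0)$ of at most $2^{3N^k/4}$ sign arrays with the following property. If $\varepsilon>0$, $\sigma\notin\Sigma(\vartheta_0)$ and $\sigma\cdot(\vartheta-\vartheta_0)\ge\varepsilon$ entrywise, then $\operatorname{dist}(\vartheta,W_N)\ge\varepsilon/8$.*

*Proof.* By (B2), the arrays in $W_N-\vartheta_0$ have at most $2^{N^k/5}$ sign vectors. Let $\Sigma(\vartheta_0)$ be the union of the Hamming balls of radius $N^k/8$ around them. Each ball has at most $2^{0.55N^k}$ elements, by the entropy bound.

If $\sigma$ lies outside this union, every element of $W_N$ differs from $\vartheta$ by at least $\varepsilon$ in more than $N^k/8$ entries. $\square$

### C.3. Proof of Theorem 2

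We use two elementary facts about $T=GD_k$. Both hold for the supremum norm and for the $\mathcal C^\alpha$ norm.

*Lifting.* The group algebra of the symmetric group is semisimple, so $TT'T=T$ for some linear combination of permutations $T'$. Thus every $h\in\mathcal H_g$ equals $GD_ku$, with $u=T'h$ and $\|u\|\le C\|h\|$.

*Extension.* Let $U_1,\dots,U_k$ be disjoint sets of covariates, and let $v$ be supported in $U=U_1\times\dots\times U_k$. By Assumption 2, some permutation has a nonzero coefficient in $T$. Choose $u$ so that the corresponding term of $Tu$ equals $v$. The other terms are supported in permuted boxes, which are disjoint from $U$. Hence $h=Tu\in\mathcal H_g$ equals $v$ on $U$, and $\|h\|\le C\|v\|$.

The lower bound of Theorem 2 follows from lifting and Proposition 1.

For the upper bound, we may replace $q$ by $\min(q,2)$. Suppose that $\Theta_N(q,M)$ contains a ball of radius $\varepsilon$ centred at $\theta_0$. Take disjoint sets $U_j\subset[N]$ of size $N'=\lfloor N/k\rfloor$, and a sign array $\sigma\notin\Sigma(\theta_0|_U)$.

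By extension, some element of $\Theta_N(q,M)$ restricts on $U$ to $\vartheta=\theta_0|_U+c\varepsilon\sigma$. Lemma 9(i) applies with $H=\sum_j\|f_j\|_q$, whose integral is at most $kM$. Together with Lemma 10, it gives
$$c\varepsilon/8\le\operatorname{dist}(\vartheta,W_{N'})\le CM^kN^{-\gamma}.\qquad\square$$

## Appendix D. Proofs for continuous covariates

### D.1. Proof of Theorem 3

By lifting, $h=GD_ku$ with $\|u\|_{\mathcal C^\alpha}\le C\varepsilon$. Expand $u$ as in (B5). Let $(\lambda_n)_{n\ge0}$ be the probability weights proportional to $2^{-n(\alpha-p\gamma)/k}$. If $\varepsilon$ is small enough, the Lie arrays $A_n:=\lambda_n^{-k}D_ka_n$ satisfy, for every $n$,
$$\max|A_n|\le C\varepsilon2^{-np\gamma}\le cN_n^{-\gamma}.$$

Apply Proposition 1 to each $A_n$. Divide $[0,1)$ into consecutive intervals $I_n$ of lengths $\lambda_n$, and move the $n$-th family of laws onto $I_n$ by the increasing affine map. Call the resulting laws $\mu_{n,i}$, and set
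$$P_z:=\sum_n\lambda_n\sum_i\varphi_{n,i}(z)\,\mu_{n,i}.$$
By convexity, the density of $P_z$ has $L^q$ norm at most $M_0$.

To compute $S_m$, condition on the intervals containing the $m$ variables. Unless $m=k$ and all the variables lie in one interval, the result involves only ranking probabilities of orders less than $k$ within the families. These do not depend on $u$.

The event that all $k$ variables lie in $I_n$ contributes a term that does not depend on $u$, plus
$$\lambda_n^k\sum_{\mathbf i}A_n(\mathbf i)\prod_j\varphi_{n,i_j}(z_j).$$
Since $D_k$ only permutes variables, these terms sum to $D_ku$. Therefore $\theta_P=\theta_0+GD_ku=\theta_0+h$, where $\theta_0$ is the functional obtained for $u=0$. It is continuous, because $z\mapsto P_z$ is continuous in total variation. $\square$

### D.2. Proof of Theorem 4

We may assume $q\le2$. Choose disjoint closed cubes $U_1,\dots,U_k\subset\mathcal Z$, with product $U$. For each $n$, divide $U_j$ into $N=2^{np}$ equal subcubes, and let $Q_{n,j,i}$ be the concentric half-size cube in the $i$-th one. Let $\chi_{n,j,i}$ be a rescaled copy of a fixed smooth bump, supported inside that subcube and equal to $1$ on $Q_{n,j,i}$.

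With independent uniform signs $\sigma_n(\mathbf i)$, put
$$v:=\sum_{n\ge0}v_n,\qquad v_n:=2^{-n\alpha}\sum_{\mathbf i}\sigma_n(\mathbf i)\prod_j\chi_{n,j,i_j}(z_j).$$
For $m=\lfloor\alpha\rfloor+1$, we have $|\Delta_y^mv_n|\le C2^{-n\alpha}\min(1,2^n|y|)^m$. Summing over $n$ gives $\|v\|_{\mathcal C^\alpha}\le C$. Let $\Psi\in\mathcal H_g$ be the extension of $v$ from Appendix C.3.

By a countable union, it suffices to treat the parameters with $|\beta|_\infty\le K$ and $1/K\le|b|\le K$, for a fixed integer $K$. For each $n$, this set has a deterministic net of size $O(2^{n\alpha(d+1)})$ such that every $(\beta,b)$ has a net point $(\beta',b')$ with
$$|\boldsymbol\psi^T(\beta-\beta')+(b-b')(v-v_n)|\le\frac{2^{-n\alpha}}{2K}\quad\text{on }U.$$

Define two arrays by averaging over the boxes $\prod_jQ_{n,j,i_j}$:

- $\vartheta_n(\beta,b)$ is the array of averages of $\Lambda^{-1}(\boldsymbol\psi^T\beta+bv)$;
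- $\vartheta_n^0(\beta',b')$ is the array of averages of $\Lambda^{-1}(\boldsymbol\psi^T\beta'+b'(v-v_n))$.

The arguments of $\Lambda^{-1}$ stay in a compact interval, and $\Lambda$ is Lipschitz on its preimage. Hence, entrywise,
$$\operatorname{sign}(b)\,\sigma_n\cdot\big(\vartheta_n(\beta,b)-\vartheta_n^0(\beta',b')\big)\ge c_K2^{-n\alpha}.$$

The arrays $\vartheta_n^0$ are independent of $\sigma_n$. So the probability that $\sigma_n$ or $-\sigma_n$ belongs to $\Sigma(\vartheta_n^0(\beta',b'))$ for some net point is $O(2^{n\alpha(d+1)}2^{-N^k/4})$. This event is measurable, since membership in $\Sigma(\vartheta_0)$ is a semialgebraic condition on $\vartheta_0$.

These probabilities are summable. By the Borel–Cantelli lemma and Lemma 10, almost surely and simultaneously for all $(\beta,b)$ in the set,
$$\liminf_{n\to\infty}\,2^{n\alpha}\operatorname{dist}(\vartheta_n(\beta,b),W_N)>0.\tag{11}$$

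Suppose now that $P$ satisfies (3). By multilinearity, $\vartheta_n(\beta,b)$ is the array $\vartheta$ of the laws obtained by averaging $P_z$ over the cubes $Q_{n,j,i}$.

If $P\in\mathcal P_q$, Lemma 9(ii) shows that the distance in (11) is $o(2^{-np\gamma})$. This contradicts $\alpha\le p\gamma$.

For an arbitrary $P$, the finitely many averaged laws are dominated by their own average. Lemma 9(i), with $q=1$, then bounds the distance by $O(2^{-npk(k-1)/2})$. This contradicts (11) when $\alpha<pk(k-1)/2$. $\square$

### D.3. Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Take the laws on $[0,1]$ that Theorem 3 provides for $\theta_0+h$ and for $\theta_0$. Reflect the second through the origin, and mix the two with equal weights. The functional of the mixture is
$$\tfrac14(\theta_0+h)+\tfrac14(1-\theta_0)+\tfrac14=\tfrac12+\tfrac h4 .$$
So a ball around $1/2$ is realized by atomless laws, which can be moved into any given interval.

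Let $I=[x_0,x_0+\delta]$ and $a(z)=P_z(I)$. Let $\theta_\delta$ be the functional of $P$ conditioned on $I$, that is,
$$\theta_\delta(z_1,z_2)=\frac{\iint_{0<x<y<1}f(z_1,x_0+\delta x)f(z_2,x_0+\delta y)\,dx\,dy}{\int_0^1f(z_1,x_0+\delta x)\,dx\ \int_0^1f(z_2,x_0+\delta y)\,dy}.$$
The space $\mathcal C^\alpha$ is a Banach algebra in which functions bounded away from zero are invertible. Therefore $\theta_\delta\to1/2$ in $\mathcal C^\alpha$ as $\delta\to0$.

Fix $\delta$ such that $\theta_\delta$ lies strictly inside the ball above. For small antisymmetric $h$, the function $\theta_\delta+h/(a\otimes a)$ also lies in that ball. Replace the conditional law on $I$ by one with this functional, keeping the mass $a(z)$. Only comparisons with both variables in $I$ are affected, so $\theta_P$ changes by exactly $h$. $\square$

*Proof of Proposition 7.* Fix $z_3$ and a closed cube $U$ not containing it. For every conditional law,
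$$\theta_P(z_1,z_2,z_3)=\int P_{z_1}((-\infty,x))\,P_{z_2}((-\infty,x))\,dP_{z_3}(x)$$
is positive semidefinite in $(z_1,z_2)$.

Let $\chi$ be smooth, with $\chi(z_3)=1$ and $\chi=0$ on $U$. For symmetric $v$ supported in $U^2$, the function
$$h(s,t,u)=v(s,t)\chi(u)-\tfrac12v(s,u)\chi(t)-\tfrac12v(t,u)\chi(s)$$
belongs to $\mathcal H_g$, and $h(\cdot,\cdot,z_3)=v$. Suppose that $\theta_0\in\mathcal C^\alpha$ has the property in Theorem 3, and put $K=\theta_0(\cdot,\cdot,z_3)$. Then $K+v$ is positive semidefinite for all such $v$ that are small in $\mathcal C^\alpha$.

Divide $U$ into $N=2^{np}$ subcubes. In the $i$-th one, take a difference functional $\ell_i$ of order $\lfloor\alpha\rfloor+1$ and a smooth bump $\chi_i$ with $\ell_i\chi_i=1$, both rescaled from fixed ones. Then $|(\ell_i\otimes\ell_i)K|\le C2^{-n\alpha}$. Averaging over signs $\sigma_i$, we find $\ell=\sum_i\sigma_i\ell_i$ with $(\ell\otimes\ell)K\le CN2^{-n\alpha}$.

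Put $\phi=\sum_i\sigma_i\chi_i$ and $v=-\varepsilon2^{-n\alpha}\phi\otimes\phi$. Then $\|v\|_{\mathcal C^\alpha}\le C\varepsilon$, while
$$(\ell\otimes\ell)(K+v)\le(CN-\varepsilon N^2)\,2^{-n\alpha}<0$$
for large $n$. This is a contradiction. $\square$
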